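# Incremental Gradient Descent with Order-Canceling Stepsizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The incremental gradient method minimizes a sum of $n$ functions by visiting them in a fixed cyclic order. Under conventional stepsizes, its worst-case error after $K$ epochs is of order $1/K^2$ even for strongly convex quadratics, whereas reordering the data can give $1/(nK)^2$. In this paper, we show that this gap can be closed by the stepsizes alone. We construct a positive, data-independent stepsize schedule whose oscillations cancel the bias of the ordering. For strongly convex objectives with $\nu$-Hölder component Hessians, $0\le\nu\le1$, the last iterate has error $O\big((nK)^{-2}+(\log K/K)^{2+2\nu}\big)$ under every fixed order and in every dimension. We prove a lower bound that matches this rate up to the logarithm and holds for all stepsizes between zero and the inverse smoothness constant, including random and adaptive ones. Its first term holds for all orders. Hence, for $\nu>0$ and sufficiently many epochs, the worst fixed order has the same minimax rate as the best reordering. We also show that small nonincreasing stepsizes cannot beat $1/K^2$. For non-convex objectives, the schedule removes the factor $n$ from the leading term of the gradient complexity.

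## I. Introduction

Incremental gradient methods are a basic tool in model training, least-squares estimation, and networked optimization [1]. They update a parameter vector using one component of the objective at a time. In many applications, the designer does not control the order of the components. For example, an estimate may be passed around a ring of sensors [2], and the clients of a federated system may become available according to the time of day [3]. The stepsizes, in contrast, can be chosen freely.

The cost of a fixed order is well documented. For a smooth and strongly convex sum of $n$ components, the error after $K$ epochs is $O(1/K^2)$ up to logarithms [4], [5]. Gürbüzbalaban, Ozdaglar, and Parrilo [4] gave a matching asymptotic example with two components. Safran and Shamir [6] proved an $\Omega(1/K^2)$ bound for constant stepsizes which holds for quadratics and does not improve with $n$. For non-convex objectives, the known guarantee for reaching gradient norm $\epsilon$ is $O(n\epsilon^{-3})$ gradient evaluations [5].

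Most remedies change the order. Random reshuffling [7] attains $\tilde O((nK)^{-2}+K^{-3})$ under Lipschitz Hessians [8] and $\tilde O((nK)^{-2}+n^{-1}K^{-3})$ on quadratics [9]; see [10] for a recent survey. The work closest to ours is that of Rajput, Lee, and Papailiopoulos [11], who obtain the leading term $(nK)^{-2}$ on quadratics by running every second epoch backward. The same term can be reached by reordering the data according to observed gradients [12], and under constant stepsizes no choice of permutations improves on it [13]. Other remedies change the method, by storing gradients [14] or by extrapolating between runs [15]. Since the above lower bounds restrict the stepsizes, they leave open whether the price of a fixed order is intrinsic to the incremental gradient iteration.

In this paper, we answer this question. The price is intrinsic under smoothness alone, and it can be removed when the Hessians are Hölder continuous. We modulate the stepsizes by waves that travel through the data against the processing order. Each wave preserves the total stepsize of every component and cancels one Fourier mode of the ordering bias. Nonmonotone stepsizes are known to accelerate full gradient descent through occasional long steps [16], whereas ours stay within a factor of two of a conventional schedule. Three ingredients of our analysis are classical: the second-order expansion of an epoch [7], [8], the use of sinusoidal inputs to generate commutators [17], and the near-identity change of variables known as processing in numerical integration [18].

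We make four contributions: 1) We construct stepsizes under which the matrix governing the ordering bias stays bounded instead of growing linearly with $K$; 2) For strongly convex objectives with $\nu$-Hölder component Hessians, we prove the rate $O((nK)^{-2}+(\ell/K)^{2+2\nu})$, where $\ell=\lceil\log_2\min\{n,K\}\rceil$. For least squares, this improves on $1/K^2$ by a factor of order $\min\{n^2,K^2/\ell^4\}$; 3) For non-convex objectives with Lipschitz Hessians, we obtain the gradient complexity $O(\epsilon^{-3}+n\epsilon^{-5/2}\log n)$; 4) We prove that the strongly convex rate is optimal up to the powers of $\ell$, and that small nonincreasing stepsizes cannot attain it.

Sec. II states the problem and Sec. III constructs the stepsizes. Secs. IV and V treat strongly convex and non-convex objectives, respectively. Sec. VI proves the lower bounds, and Sec. VII closes the paper.

**Notation:** The symbol $\|\cdot\|$ stands for the Euclidean norm of a vector or the spectral norm of a matrix. We set $\operatorname{sgn}(0)=0$. The notation $\tilde O$ hides logarithmic factors.

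## II. Problem Formulation

For $n\ge2$, consider the problem
$$
\min_{x\in\mathbb R^d}F(x)=\frac1n\sum_{i=1}^nf_i(x)
$$
and the iteration
$$
x_t=x_{t-1}-\eta_t\nabla f_{i_t}(x_{t-1}),\qquad t=1,\dots,T=nK.\tag{1}
$$
Unless stated otherwise, the order is cyclic, i.e., $i_{kn+i}=i$ for $1\le i\le n$. The components are labeled arbitrarily, so this order may be adversarial.

**Assumption 1.** Each $f_i$ is twice continuously differentiable. There are $L>0$, $\rho\ge0$, and $\nu\in[0,1]$ such that, for all $x\ne y$,
$$
\|\nabla^2f_i(x)\|\le L,\qquad \|\nabla^2f_i(x)-\nabla^2f_i(y)\|\le\rho\|x-y\|^\nu .
$$

For $\nu=0$ and $\rho=2L$, the second inequality follows from the first. Least squares and logistic regression have $\nu=1$. We measure the component gradients by the $L$-Lipschitz function
$$
\Gamma(x)=\Big(\frac1n\sum_{i=1}^n\|\nabla f_i(x)\|^2\Big)^{1/2}.
$$

**Assumption 2.** The value $F^*=\inf F$ is finite. There are $\Delta,G>0$ such that $F(x_0)-F^*\le\Delta$, and $\Gamma(x)\le G$ whenever $F(x)\le F^*+2\Delta$.

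If $F$ is $\mu$-strongly convex with minimizer $x^*$, one can take $G=\Gamma(x^*)+2L\sqrt{\Delta/\mu}$. If the variance of the component gradients is at most $\zeta^2$, one can take $G^2=\zeta^2+4L\Delta$.

## III. An Order-Canceling Incremental Gradient Algorithm

We first identify how the order enters (1). Suppose that component $i$ receives a stepsize proportional to $w_{k,i}$ in epoch $k$. As Lemma 2 will show, the second-order expansion of the iteration contains a multiple of $\sum_{i,j}A_{ij}\nabla^2f_j\nabla f_i$, where
$$
A_{ij}=\sum_{k,k'}\operatorname{sgn}\big((k'-k)n+j-i\big)\,w_{k,i}\,w_{k',j}.\tag{2}
$$
We call $A$ the *order matrix*. It measures by how much component $i$ precedes component $j$. Over $K$ epochs with unit weights, $A_{ij}=K\operatorname{sgn}(j-i)$, so the effect accumulates. Our goal is to keep this matrix bounded.

We divide the run into $N$ blocks of $B$ epochs. Fix an integer $\ell\ge1$ with $2^\ell\ge\min\{n,N\}$, and set
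$$
m=60\ell,\qquad B=2m .
$$
Writing the block index as $b=a\ell+l$ with $0\le l<\ell$, we assign to block $b$ the frequency
$$
r_b=2^l+(a\bmod 2^l).
$$
Thus, for $l<\ell$, every integer in $[2^l,2^{l+1})$ occurs exactly once in any $\ell2^l$ consecutive blocks. For an integer $r$, define
$$
\sigma(r)=\frac2n\cot\frac{\pi r}{2n}\ \text{ if $r$ is odd},\qquad \sigma(r)=0\ \text{ if $r$ is even}.
$$

**Algorithm 1.** Given block stepsizes $\gamma_b>0$, set $z^0=0\in\mathbb R^{n-1}$. For $b=0,\dots,N-1$:

1. If $r_b\ge n$, set $\tau_b=0$. Otherwise, set
$$
\tau_b=\frac{z^b_{r_b}+2m\sigma(r_b)}{m\cot(\pi/m)}.\tag{3}
$$
2. Run $B$ epochs of (1). In epoch $k=0,\dots,B-1$ of the block, component $i$ uses the stepsize $\gamma_bw^b_{k,i}/(nB)$, where
$$
w^b_{k,i}=1+(-1)^{\lfloor k/m\rfloor}\sqrt{|\tau_b|}\,\cos\Big(\frac{\pi r_bi}{n}+\operatorname{sgn}(\tau_b)\frac{2\pi k}{m}\Big).
$$
3. For $1\le r<n$, set $z_r^{b+1}=0$ if $r=r_b$, and $z_r^{b+1}=z_r^b+\kappa_r^b$ otherwise, where
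$$
\kappa_r^b=2m\sigma(r)+\frac{m|\tau_b|}{2}\big(\sigma(r+r_b)+\sigma(r-r_b)\big).
$$

The weights depend only on $n$ and $\ell$, and computing them requires only the entries $z_r^b$ with $r<2^\ell$. Let $A^b$ be the order matrix of block $b$, and let $Z^b=\sum_{b'<b}A^{b'}$.

**Lemma 1.** *For every $i$, we have $\sum_kw^b_{k,i}=B$. Moreover, with $h=j-i$ and $\varphi=\pi r_b/n$,*
$$
A^b_{ij}=m\operatorname{sgn}(h)\big(2+|\tau_b|\cos\varphi h\big)-\tau_b\,m\cot\frac\pi m\,\sin\varphi h.\tag{4}
$$

*Proof.* The case $\tau_b=0$ is immediate, so let $\tau_b\neq0$. Write $w^b_{k,i}=1+\delta_{k,i}$ and $\omega=\operatorname{sgn}(\tau_b)2\pi/m$. We have $\delta_{k+m,i}=-\delta_{k,i}$. By Lemma 4 in the Appendix, $\delta_{k,i}$ sums to zero over each half of the block, which proves the first claim.

Definition (2) gives
$$
A^b_{ij}=\operatorname{sgn}(h)\sum_kw^b_{k,i}w^b_{k,j}+\sum_{k,k'}\operatorname{sgn}(k'-k)(1+\delta_{k,i})(1+\delta_{k',j}).
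$$
For $k,k'$ in the same half,
$$
\delta_{k,i}\delta_{k',j}=\frac{|\tau_b|}2\Big[\cos\big(\varphi(i+j)+\omega(k+k')\big)+\cos\big(\varphi h+\omega(k'-k)\big)\Big].\tag{5}
$$
Hence, by Lemma 4, $\sum_kw^b_{k,i}w^b_{k,j}=2m+m|\tau_b|\cos\varphi h$.

In the double sum, the constant term vanishes by antisymmetry. The terms linear in $\delta$ vanish because
$$
\sum_{k=0}^{B-1}(2k-B+1)\delta_{k,i}=-2m\sum_{k=0}^{m-1}\delta_{k,i}=0 .
$$
The quadratic terms with $k,k'$ in different halves vanish because each half sums to zero. Within one half, the first cosine in (5) is symmetric in $k,k'$ and contributes nothing. By Lemma 4, the second contributes
$$
-|\tau_b|\sin\varphi h\sum_{k=1}^{m-1}(m-k)\sin\omega k=-\frac{\tau_bm}{2}\cot\frac\pi m\,\sin\varphi h .
$$
Adding the two halves yields (4). ∎

The last term of (4) can be of order $m^2$, while the first is of order $m$. One block can therefore cancel what many blocks have accumulated at its frequency. It also adds bias at other frequencies, and the next theorem shows that this feedback stays under control.

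**Theorem 1.** *All weights of Algorithm 1 lie in $[1/2,3/2]$, and $\|Z^b\|\le nB^2$ for $0\le b\le N$.*

*Proof.* Part I: We first identify $z^b$. By Lemma 4, the sine coefficients of the first term of (4), viewed as an odd function of $h$, are the numbers $\kappa_r^b$. If $r_b<n$, then $\kappa^b_{r_b}=2m\sigma(r_b)$, because $\sigma$ vanishes at even integers. By (3), the second term of (4) then resets the accumulated coefficient at $r_b$ to zero. Induction on $b$ gives
$$
Z^b_{ij}=\sum_{r=1}^{n-1}z_r^b\sin\frac{\pi r(j-i)}n.\tag{6}
$$

Part II: We next bound $z^b$ and $\tau_b$. For $1\le r,r'<n$, the distance of $r+r'$ from $2n\mathbb Z$ is at least $|r-r'|$. Hence, if $|\tau_b|\le1/4$ or $r_b=r$, Lemma 4 gives
$$
|\kappa_r^b|\le\frac m\pi\Big(\frac8r+\frac1{|r-r_b|}\Big),\tag{7}
$$
where the last fraction is omitted when $r_b=r$.

Fix $r<n$ and let $l=\min\{\lfloor\log_2r\rfloor,\ell\}$, so that $r\ge2^l$. We sum the parenthesis in (7) over at most $\ell2^l$ consecutive blocks.

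- The terms $8/r$ contribute at most $8\ell$.
- The fractions with $r_b\le r/2$ are at most $2/r$ each and contribute at most $2\ell$.
- A frequency above $r/2$ exceeds $2^{l-1}$ and thus occurs at most twice. These fractions contribute at most $4\sum_{k=1}^{2^\ell-1}1/k\le4\ell$.

The right-hand side of (7) therefore sums to at most $14m\ell/\pi$.

Each $z_r^b$ is a sum of terms $\kappa_r^{b'}$ over at most $\ell2^l$ consecutive blocks. When $r=r_b$, so is the numerator of (3). For $r<2^\ell$, this follows from the resets. For $r\ge2^\ell$, we have $n>2^\ell$ and hence $N\le2^\ell$.

Suppose that $|\tau_{b'}|\le1/4$ for all $b'<b$. Then (7) applies to every term of these sums. Since
$$
\cot\frac\pi m\ge\frac m\pi\cos\frac\pi{60}\ge\frac{56\ell}\pi,
$$
we obtain $|\tau_b|\le1/4$. By induction, all weights lie in $[1/2,3/2]$ and $|z_r^b|\le14m\ell/\pi\le B^2$.

Part III: Formula (6), with $1\le i,j\le2n$, defines a circulant matrix whose nonzero eigenvalues have moduli $n|z_r^b|$. This matrix is normal and contains $Z^b$ as a submatrix, so $\|Z^b\|\le nB^2$. ∎

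## IV. Convergence Analysis in the Strongly Convex Case

In this section, we compare a block of Algorithm 1 with one step of full gradient descent. Let $X_b=x_{bnB}$ be the iterate at the start of block $b$, and define
$$
Q_b(x)=\frac1{2n^2B^2}\sum_{i,j}Z^b_{ij}\nabla^2f_j(x)\nabla f_i(x).
$$
For any matrices $H_j$ and vectors $g_i$, the Cauchy–Schwarz inequality gives
$$
\Big\|\sum_{i,j}Z^b_{ij}H_jg_i\Big\|\le\max_j\|H_j\|\;\sqrt n\,\|Z^b\|\Big(\sum_i\|g_i\|^2\Big)^{1/2}.
$$
Theorem 1 and Assumption 1 therefore imply
$$
\|Q_b(x)\|\le\frac{L\Gamma(x)}2,\qquad
\|Q_b(x)-Q_b(y)\|\le\frac{\rho\|x-y\|^\nu\Gamma(x)+L^2\|x-y\|}2.\tag{8}
$$

**Lemma 2.** *Let Assumption 1 hold, and write $x=X_b$, $\gamma=\gamma_b$, and $\Gamma=\Gamma(x)$. If $\gamma L\le1/2$, then $\|X_{b+1}-x\|\le2\gamma\Gamma$ and*
$$
X_{b+1}=x-\gamma\nabla F(x)+\frac{\gamma^2}2\nabla^2F(x)\nabla F(x)+\gamma^2\big(Q_{b+1}(x)-Q_b(x)\big)+R,
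$$
*where*
$$
\|R\|\le\frac{3\gamma^2L\Gamma}{4nB}+2\gamma^3L^2\Gamma+4\gamma\rho(\gamma\Gamma)^{1+\nu}.
$$

*Proof.* Let $t$ and $t'$ range over the steps of the block. Put $g_t=\nabla f_{i_t}(x)$, $H_t=\nabla^2f_{i_t}(x)$, and $D=\max_t\|x_t-x\|$. By Lemma 1, each component receives total stepsize $\gamma/n$. Thus $\sum_t\eta_t\|g_t\|\le\gamma\Gamma$ and $D\le\gamma\Gamma+\gamma LD$, which gives $D\le2\gamma\Gamma$. Assumption 1 also gives
$$
\|\nabla f_{i_t}(x_{t-1})-g_t-H_t(x_{t-1}-x)\|\le\rho D^{1+\nu},\qquad
\Big\|x_{t-1}-x+\sum_{t'<t}\eta_{t'}g_{t'}\Big\|\le\gamma LD .
$$
Up to an error of norm at most $\gamma\rho D^{1+\nu}+\gamma^2L^2D$, the point $X_{b+1}$ therefore equals
$$
x-\gamma\nabla F(x)+\sum_{t'<t}\eta_t\eta_{t'}H_tg_{t'} .
$$
Using $2\cdot\mathbf 1_{t'<t}=1+\operatorname{sgn}(t-t')-\mathbf 1_{t=t'}$ and (2), we can write the double sum as
$$
\frac{\gamma^2}2\nabla^2F(x)\nabla F(x)+\gamma^2\big(Q_{b+1}(x)-Q_b(x)\big)-\frac12\sum_t\eta_t^2H_tg_t .
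$$
Since $\eta_t\le3\gamma/(2nB)$, the last term has norm at most $3\gamma^2L\Gamma/(4nB)$. ∎

The terms involving $Q_b$ telescope. This leads to a general descent result, which needs no convexity. Define
$$
E(\gamma)=\frac{\gamma LG}{nB}+6\gamma^2L^2G+7\rho(\gamma G)^{1+\nu}.
$$

**Theorem 2.** *Let Assumptions 1 and 2 hold. Suppose that $\gamma_0,\dots,\gamma_N\in(0,1/(2L)]$ satisfy $0\le\gamma_b-\gamma_{b+1}\le L\gamma_b^2$. Set $Y_b=X_b-\gamma_b^2Q_b(X_b)$, so that $Y_0=x_0$. Whenever $F(Y_b)\le F^*+2\Delta$, we have*
$$
\|X_b-Y_b\|\le\frac{E(\gamma_b)}{6L}\tag{9}
$$
*and, if $b<N$,*
$$
F(Y_{b+1})\le F(Y_b)-\frac{\gamma_b}4\|\nabla F(Y_b)\|^2+\gamma_bE(\gamma_b)^2.\tag{10}
$$

*Proof.* We use the notation of Lemma 2. By (8), $\|X_b-Y_b\|\le\gamma^2L\Gamma/2$. Hence $\Gamma\le G+\gamma^2L^2\Gamma/2\le G+\Gamma/8$. This gives $\Gamma\le8G/7$ and proves (9).

By Lemma 2,
$$
\begin{aligned}
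Y_{b+1}-Y_b={}&-\gamma\nabla F(x)+\frac{\gamma^2}2\nabla^2F(x)\nabla F(x)+R\\
&+(\gamma^2-\gamma_{b+1}^2)Q_{b+1}(x)+\gamma_{b+1}^2\big(Q_{b+1}(x)-Q_{b+1}(X_{b+1})\big).
\end{aligned}
$$
By (8), the last two terms have norms at most $\gamma^3L^2\Gamma$ and $\gamma\rho(\gamma\Gamma)^{1+\nu}+\gamma^3L^2\Gamma$, respectively. We also have $\|\nabla F(x)-\nabla F(Y_b)\|\le\gamma^2L^2\Gamma/2$, and consequently
$$
\frac\gamma2\|\nabla^2F(x)\nabla F(x)\|\le\frac14\|\nabla F(Y_b)\|+\frac18\gamma^2L^2\Gamma .
$$
Collecting these bounds gives $Y_{b+1}=Y_b-\gamma(\nabla F(Y_b)+e)$ with
$$
\|e\|\le\frac14\|\nabla F(Y_b)\|+\frac{3\gamma L\Gamma}{4nB}+5\gamma^2L^2\Gamma+5\rho(\gamma\Gamma)^{1+\nu}\le\frac14\|\nabla F(Y_b)\|+E(\gamma).
$$
Smoothness and $\gamma L\le1$ imply
$$
F(Y_{b+1})\le F(Y_b)-\frac\gamma2\|\nabla F(Y_b)\|^2+\frac\gamma2\|e\|^2 .
$$
Substituting $\|e\|^2\le\|\nabla F(Y_b)\|^2/8+2E(\gamma)^2$ proves (10). ∎

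We now apply Theorem 2 to strongly convex objectives. The individual components need not be convex.

**Theorem 3.** *Let Assumptions 1 and 2 hold, and let $F$ be $\mu$-strongly convex. Run Algorithm 1 with*
$$
\gamma_b=\frac{12}{\mu(b+b_0)},
$$
*where $b_0\ge24L/\mu$ is large enough that $6E(\gamma_0)^2\le\mu\Delta$. Such a $b_0$ can be chosen independently of $n$, $K$, and $d$. After $K=NB$ epochs,*
$$
F(x_T)-F^*\le C\left[\frac{L^2G^2}{\mu^3n^2K^2}+\frac{L^4G^2B^4}{\mu^5K^4}+\frac{\rho^2}\mu\Big(\frac{GB}{\mu K}\Big)^{2+2\nu}+\Delta\Big(\frac{b_0B}K\Big)^6\right],
$$
*where $C$ is an absolute constant.*

*Proof.* We have $\gamma_b\le1/(2L)$ and $0\le\gamma_b-\gamma_{b+1}\le\mu\gamma_b^2/12$, so Theorem 2 applies. Write $u=b+b_0$, $E_b=E(\gamma_b)$, and $\Delta_b=F(Y_b)-F^*$. We prove by induction that
$$
\Delta_b\le\Delta(b_0/u)^6+6E_b^2/\mu.\tag{11}
$$
This holds for $b=0$. If it holds for $b<N$, then $\Delta_b\le2\Delta$. Combining (10) with $\|\nabla F(Y_b)\|^2\ge2\mu\Delta_b$ gives
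$$
\Delta_{b+1}\le\Big(1-\frac6u\Big)\Delta_b+\frac{12E_b^2}{\mu u}\le\Big(1-\frac6u\Big)\Delta\Big(\frac{b_0}u\Big)^6+\Big(1-\frac4u\Big)\frac{6E_b^2}\mu .
$$
Since $E(\gamma)/\gamma^2$ is nonincreasing in $\gamma$, we have $E_{b+1}^2\ge(\frac u{u+1})^4E_b^2\ge(1-\frac4u)E_b^2$. Together with $1-\frac6u\le(\frac u{u+1})^6$, this completes the induction.

Finally, smoothness gives $\|\nabla F(Y_N)\|^2\le2L\Delta_N$. Using (9) and (11), we obtain
$$
F(X_N)-F^*\le2\Delta_N+L\|X_N-Y_N\|^2\le2\Delta(b_0/N)^6+13E_N^2/\mu .
$$
The claim follows from $N=K/B$ and $\gamma_N\le12B/(\mu K)$. ∎

**Remark 1.** Given a budget of $K$ epochs, take $\ell=\lceil\log_2\min\{n,K\}\rceil$. If $K\ge B$, run $\lfloor K/B\rfloor$ blocks and stop. With the problem constants fixed, Theorem 3 gives
$$
F(x_T)-F^*=O\Big(\frac1{n^2K^2}+\Big(\frac\ell K\Big)^{2+2\nu}\Big).\tag{12}
$$
The first term dominates once $K^\nu\ge n\ell^{1+\nu}$. The choice $\ell=\lceil\log_2n\rceil$ gives a single infinite schedule for which Theorem 3 holds at the end of every block.

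## V. Convergence Analysis in the Non-Convex Case

In this section, we use the same weights with a constant block stepsize to find an approximate stationary point.

**Theorem 4.** *Let Assumptions 1 and 2 hold, and let $\epsilon>0$. Run Algorithm 1 with $\ell=\lceil\log_2n\rceil$, $N=\lceil5\Delta/(\gamma\epsilon^2)\rceil$, and*
$$
\gamma_b=\gamma=\min\Big\{\frac1{2L},\ \frac{nB\epsilon}{18LG},\ \Big(\frac\epsilon{108L^2G}\Big)^{1/2},\ \frac1G\Big(\frac\epsilon{126\rho}\Big)^{1/(1+\nu)}\Big\},
$$
*where the last entry is omitted if $\rho=0$. Then $\min_{b<N}\|\nabla F(X_b)\|\le\epsilon$. The number of component gradients evaluated is*
$$
O\left(\frac{\Delta LG}{\epsilon^3}+n\log n\left[1+\frac\Delta{\epsilon^2}\Big(L+L\sqrt{G/\epsilon}+G(\rho/\epsilon)^{1/(1+\nu)}\Big)\right]\right).
$$

*Proof.* Each term of $E(\gamma)$ is at most $\epsilon/18$, so $E(\gamma)\le\epsilon/6$. Suppose that $\|\nabla F(X_b)\|>\epsilon$ for all $b<N$. If $F(Y_b)\le F(x_0)$, then (9) gives $\|\nabla F(Y_b)\|\ge35\epsilon/36$, and (10) gives
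$$
F(Y_b)-F(Y_{b+1})\ge\gamma\epsilon^2\Big(\frac14\Big(\frac{35}{36}\Big)^2-\frac1{36}\Big)>\frac{\gamma\epsilon^2}5 .
$$
By induction, $F(Y_N)<F(x_0)-\Delta\le F^*$, which is impossible. The number of gradients is $nBN\le nB+5nB\Delta/(\gamma\epsilon^2)$, and substituting $\gamma$ completes the proof. ∎

**Remark 2.** For every $\nu>0$, the leading term as $\epsilon\to0$ is $\epsilon^{-3}$, with no dependence on $n$. The corresponding terms in [5] are $n\epsilon^{-3}$ for a fixed order and $\sqrt n\,\epsilon^{-3}$ for random reshuffling. Those bounds do not require Hölder Hessians.

## VI. Optimality Analysis

In this section, we show that both terms of (12) are necessary, up to the powers of $\ell$. Each instance below is fixed before the stepsizes are chosen, so the bounds also cover random and adaptive rules. Our instances use two mechanisms known from the constant-stepsize setting: curvature that varies between components [4], [6], and curvature that differs on the two sides of the minimizer [9]. To handle arbitrary stepsizes, we include each perturbation with both signs and subtract the resulting trajectories.

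For stepsizes in $[0,1/4]$, define
$$
P_t=\prod_{t<t'\le T}(1-\eta_{t'}),\qquad p_t=\eta_tP_t=P_t-P_{t-1},\qquad V=\sum_{t=1}^Tp_t\eta_t .
$$
The sequence $P_t$ is nondecreasing, and $\sum_tp_t=1-P_0$. Hence
$$
P_0\le\frac12\quad\Longrightarrow\quad V\ge\sum_tp_t^2\ge\frac1{4T}.\tag{13}
$$

**Lemma 3.** *If $y_0=0$ and $y_t=(1-\eta_t)y_{t-1}+\eta_te_t$ with $\eta_t\in[0,1/4]$, then*
$$
y_T=\sum_tp_te_t,\tag{14}
$$
$$
y_T^2=\sum_tp_t\big[e_t^2-(1-\eta_t)(y_{t-1}-e_t)^2\big],\tag{15}
$$
$$
\sum_tp_ty_{t-1}^2\le9\sum_tp_te_t^2.\tag{16}
$$

*Proof.* Multiplying the recursion by $P_t$ and summing gives (14). The same operation applied to
$$
y_t^2=(1-\eta_t)y_{t-1}^2+\eta_te_t^2-\eta_t(1-\eta_t)(y_{t-1}-e_t)^2
$$
gives (15). Since $y_T^2\ge0$, we get $\sum_tp_t(y_{t-1}-e_t)^2\le\frac43\sum_tp_te_t^2$. The triangle inequality then yields (16). ∎

**Theorem 5.** *There is an absolute constant $c>0$ with the following property. For every $n\ge2$, $K\ge1$, and $\nu\in[0,1]$, there is an instance in $\mathbb R^5$ with $\frac56$-strongly convex components, satisfying Assumptions 1 and 2 with $L=G=4$, $\rho=1$, and $\Delta=1/2$, such that every stepsize sequence in $[0,1/L]$ gives*
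$$
F(x_T)-F^*\ge c\Big(\frac1{n^2K^2}+\frac1{K^{2+2\nu}}\Big)
$$
*under the cyclic order. On the same instance, $F(x_T)-F^*\ge c/(nK)^2$ for every index sequence $i_1,\dots,i_T$ and all such stepsizes.*

*Proof.* Let $s_i=1$ for $i\le\lfloor n/2\rfloor$, and let $s_i=-\lfloor n/2\rfloor/\lceil n/2\rceil$ otherwise. Then $\sum_is_i=0$ and $1/2\le|s_i|\le1$. Set $\theta=1/(144K)$, and let $q$ be the even function with $q(0)=0$ and
$$
q'(v)=\tfrac16\min\{\theta^{\nu-1}v,\ v^\nu,\ 1\}\qquad(v>0).
$$
On $[0,\infty)$, the function $q'$ is concave and nondecreasing, with $q'(0)=0$. It follows that $q'$ is $\nu$-Hölder on $\mathbb R$ with constant $1/3$. Moreover,
$$
0\le q(v)\le\frac{|v|}6,\qquad q(\theta)=\frac{\theta^{1+\nu}}{12},\qquad q(v)\ge\frac{v^2}{24}\ \text{ for }|v|\le2.\tag{17}
$$

Write $x=(a,v^+,v^-,u^+,u^-)$ and $x_0=(1,0,0,0,0)$. Let $f_i$ be a separable function with partial derivatives
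$$
\partial_af_i=a,\qquad\partial_{v^\pm}f_i=v^\pm+s_i\pm q(v^\pm),\qquad\partial_{u^\pm}f_i=u^\pm+s_i\pm\frac{s_iu^\pm}6 .
$$
All Hessian eigenvalues lie in $[5/6,7/6]$, and $F$ is minimized at zero. Thus $F(x)-F^*\ge\frac5{12}\|x\|^2$ and $\Gamma(x)\le2+\frac76\|x\|$, which verifies the assumptions.

Let $\epsilon$ be the largest absolute value of a coordinate of $x_T$. It suffices to prove $\epsilon=\Omega(K^{-1-\nu})$ for the cyclic order and $\epsilon=\Omega(1/T)$ for every order. Both hold if $\epsilon>\theta$, so assume $\epsilon\le\theta$. Then $P_0=a_T\le1/2$.

Each of the last four coordinates follows the recursion of Lemma 3 with $|e_t+s_{i_t}|\le|y_{t-1}|/6$. By induction, it stays in $[-6/5,6/5]$ and moves by at most $3\eta_t$ at step $t$. Write $v=v^+$. By (14),
$$
\sum_tp_tq(v_{t-1})\le\sum_tp_t\big(q(v^+_{t-1})+q(v^-_{t-1})\big)=v^-_T-v^+_T\le2\epsilon.\tag{18}
$$

Part I: We first consider the cyclic order. Call step $t$ *outer* if $|v_{t-1}|>\theta$, and *inner* otherwise. Call an inner step *long* if $\eta_t>12\theta$, and *short* otherwise. The mass of a set of steps is the sum of its $p_t$. Every inner step moves $v$ by at least $\eta_t/3$ in the direction of $-s_{i_t}$.

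The run consists of $2K$ intervals on which $s_{i_t}$ is constant. Consider one with $s_{i_t}>0$, the other case being symmetric. Each update is increasing in $v$ and maps each of the points $\pm\theta$ to a point no larger than itself. Hence the sets $\{v\le\theta\}$ and $\{v<-\theta\}$ are invariant, and the inner steps of the interval are consecutive. All but the last of them move monotonically within $[-\theta,\theta]$, so their stepsizes sum to at most $6\theta$. The last one adds at most $12\theta$ if it is short. Since $p_t\le\eta_t$, the short steps of the whole run have mass at most $36K\theta=1/4$.

After a long step $t$, we have $|v_t|\ge\eta_t/3-\theta>\theta$. Since $|v_T|\le\theta$, a stretch of consecutive outer steps brings $v$ back to $[-\theta,\theta]$. It covers a distance of at least $\eta_t/3-2\theta\ge\eta_t/6$, so its stepsizes sum to at least $\eta_t/18$. As $P_t$ is nondecreasing, its mass is at least $p_t/18$. Different long steps have disjoint stretches, so the long steps have at most 18 times the mass of the outer steps.

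The total mass is at least $1/2$, and therefore the outer steps have mass at least $1/76$. Now (17) and (18) give $\epsilon\ge\theta^{1+\nu}/1824$.

Part II: We next consider an arbitrary order. Write $\|y\|_p^2=\sum_tp_ty_{t-1}^2$. By (17) and (18), $\|v\|_p^2\le48\epsilon$. Let $u$ be either $u^+$ or $u^-$. The difference $u-v$ follows the recursion of Lemma 3 with $|e_t|\le(|u_{t-1}|+|v_{t-1}|)/6$. Hence (16) gives $\|u-v\|_p\le(\|u\|_p+\|v\|_p)/2$, and so
$$
\|u\|_p^2\le9\|v\|_p^2\le432\epsilon .
$$

For $u=u^\pm$, put $\xi_t=\pm s_{i_t}u_{t-1}/6$. Applying (15) with $e_t=-s_{i_t}-\xi_t$ and rearranging gives
$$
2\sum_tp_ts_{i_t}u_{t-1}=-u_T^2+\sum_tp_t\big[\eta_t(s_{i_t}+u_{t-1}+\xi_t)^2-u_{t-1}^2-2u_{t-1}\xi_t\big].
$$
Since $(s_{i_t}+u_{t-1}+\xi_t)^2\ge\frac18-\frac{49}{36}u_{t-1}^2$, the bracket is at least $\eta_t/8-2u_{t-1}^2$. The right-hand side is thus at least $V/8-865\epsilon$. Using (14) and (13), we arrive at
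$$
12\epsilon\ge6(u_T^--u_T^+)=\sum_tp_ts_{i_t}(u^+_{t-1}+u^-_{t-1})\ge\frac1{32T}-865\epsilon .
$$
This proves $\epsilon=\Omega(1/T)$. ∎

**Remark 3.** For the problem constants of Theorem 5 and stepsizes in $[0,1/L]$, Theorems 3 and 5 identify the minimax last-iterate rate under a fixed order as
$$
\frac1{n^2K^2}+\frac1{K^{2+2\nu}},
$$
up to a factor $\ell^{2+2\nu}$ in the second term. For $\nu=0$, the $1/K^2$ barrier persists for all these stepsizes. For $\nu>0$ and $K^\nu\ge n\ell^{1+\nu}$, Algorithm 1 is minimax optimal up to a constant even among methods of the form (1) that choose the order.

The next result shows that tuning the decay of a small stepsize cannot replace the oscillations. It covers constant, polynomial, linear, and cosine decay, applied per epoch or per step.

**Theorem 6.** *Let $n$ be divisible by four. There is a quadratic instance in $\mathbb R^3$, with component Hessian eigenvalues in $[5/6,7/6]$, $\|x_0-x^*\|=1$, and $\Gamma(x^*)=1$, such that for every $K$ and every schedule*
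$$
\frac1{14n}\ge\eta_1\ge\eta_2\ge\dots\ge\eta_T\ge0,
$$
*the cyclic order gives $F(x_T)-F^*\ge c/K^2$, where $c>0$ is an absolute constant.*

*Proof.* Let $M=n/4$. On the four quarters of $\{1,\dots,n\}$, let $s_i$ take the values $1,0,-1,0$, and let $s_i'$ take the values $0,1,0,-1$. Write $x=(a,u^+,u^-)$ and $x_0=(1,0,0)$, and set
$$
\partial_af_i=a,\qquad\partial_{u^\pm}f_i=(1\pm s_i'/6)u^\pm+s_i .
$$
Then $F(x)-F^*=\|x\|^2/2$. Define $\epsilon$ as in the previous proof. We may assume $P_0\le\epsilon\le1/2$. Let $u=u^\pm$ and $\lambda_t=1\pm s'_{i_t}/6$. We need three consequences of monotonicity.

First, the partial sums of $s_{i_t}$ lie in $[0,M]$, so Abel summation gives $W_t=\sum_{t'\le t}\eta_{t'}s_{i_{t'}}\in[0,M\eta_1]$. The identity
$$
u_t+W_t=(1-\eta_t\lambda_t)(u_{t-1}+W_{t-1})+\eta_t\lambda_tW_{t-1}
$$
shows that $u_t+W_t$ stays in the same interval. Hence $|u_t|\le M\eta_1\le1/56$.

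Second, $p_{t+1}-p_t\le\eta_{t+1}p_{t+1}$. The positive increments of $p_t$ thus sum to at most $V$, which implies $\sum_{t<T}|p_{t+1}-p_t|\le2V+p_1$.

Third, for $t\le t'\le t+n$, we have $P_{t'}\le2P_t$ and hence $p_{t'}\eta_{t'}\le2p_t\eta_t$. Let $V_3$ be the part of $V$ coming from the third quarters of the epochs. Comparing each third quarter with the three quarters after it, and treating the first $2M$ steps separately, gives $V\le7V_3+4M\eta_1^2P_0$. Therefore $MV\le7MV_3+P_0$.

Now let $S_t=\sum_{t'\le t}s'_{i_{t'}}\in[0,M]$. We have $S_T=0$, and $S_ts_{i_t}$ equals $-M$ in third quarters and zero elsewhere. Summation by parts yields
$$
\begin{aligned}
\sum_tp_ts'_{i_t}u_{t-1}&=\sum_{t<T}S_t\big[p_t\eta_t(s_{i_t}+\lambda_tu_{t-1})+(p_t-p_{t+1})u_t\big]\\
&\le-MV_3+\frac M{56}\Big(\frac76V+2V+p_1\Big)\le-\frac{MV}{14}+P_0,
\end{aligned}
$$
where we used $Mp_1\le P_0$. By (13), $MV\ge1/(16K)$. Hence (14) gives
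$$
6\epsilon\ge3(u_T^+-u_T^-)=-\frac12\sum_tp_ts'_{i_t}(u^+_{t-1}+u^-_{t-1})\ge\frac1{224K}-\epsilon .
$$
Thus $\epsilon\ge1/(1568K)$, which proves the claim. ∎

**Remark 4.** On this instance, the stepsizes of Theorem 3 are also below $1/(14n)$, and they give the error $O((nK)^{-2}+(\ell/K)^4)$. The separation is therefore due to monotonicity alone.

## VII. Conclusions

This paper has determined how much of the cost of a fixed data order can be removed through the stepsizes. A data-independent modulation keeps the order matrix bounded and improves the convergence of the incremental gradient method for both strongly convex and non-convex objectives. In the strongly convex case, the rate is optimal for every Hölder exponent of the Hessians, up to a logarithmic factor in one term. We have not determined whether that factor is necessary, and we have not optimized the constants or the dependence on the condition number. The lower bounds concern the last iterate and do not cover negative stepsizes or stepsizes above $1/L$.

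## Appendix

**Lemma 4.** *1) Let $m\ge3$ be an integer and $\omega=\pm2\pi/m$. For every real $\alpha$,*
$$
\sum_{k=0}^{m-1}\cos(\alpha+\omega k)=\sum_{k=0}^{m-1}\cos(\alpha+2\omega k)=0,\qquad\sum_{k=1}^{m-1}(m-k)\sin\omega k=\frac m2\cot\frac\omega2 .
$$

*2) Every odd function $\psi$ on the integers $|h|<n$ has the expansion*
$$
\psi(h)=\sum_{r=1}^{n-1}\hat\psi_r\sin\frac{\pi rh}n,\qquad\hat\psi_r=\frac2n\sum_{h=1}^{n-1}\psi(h)\sin\frac{\pi rh}n .
$$
*For $\psi(h)=\operatorname{sgn}(h)\cos(\pi r'h/n)$ with $r'$ an integer, the sine coefficients are $\hat\psi_r=(\sigma(r+r')+\sigma(r-r'))/2$.*

*3) For odd $r$, we have $|\sigma(r)|\le4/(\pi\operatorname{dist}(r,2n\mathbb Z))$.*

*Proof.* The first two sums in 1) are real parts of vanishing geometric sums. The third identity follows from
$$
\sum_{k=0}^{m-1}(m-k)e^{\mathrm i\omega k}=\frac m{1-e^{\mathrm i\omega}},\qquad\operatorname{Im}\frac1{1-e^{\mathrm i\omega}}=\frac12\cot\frac\omega2 .
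$$
The expansion in 2) is the inversion formula for the discrete sine transform. Summing a geometric series gives $\frac2n\sum_{h=1}^{n-1}\sin(\pi rh/n)=\sigma(r)$ for every integer $r$, and the product-to-sum formula then gives the stated coefficients. Part 3) follows from oddness, periodicity, and $\cot x\le1/x$ on $(0,\pi/2]$. ∎
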